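# Successive Projections in Parallel: A Square-Root Law for the Relaxation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation method projects onto the constraints one after another and is commonly regarded as inherently sequential. We show that the outcome of $m$ successive projections onto closed convex sets with a common point can be approximated in about $\sqrt m$ rounds of simultaneous projections. For a relaxation parameter $1\le\lambda\le2$ and relative accuracy $\epsilon\le1/4$, the number of rounds has order $\min\{m,\sqrt{m\log(1/\epsilon)/(2-\lambda)}\}$. This order is optimal when the sets are accessible only through projections and the dimension is unrestricted. For fixed $\lambda<2$, a randomized method with $p\le m^{3/4}$ projections per round attains speedup $p^{2/3}$, up to logarithmic factors. For sparse linear inequalities, $m$ in the round bound can be replaced by the length of the longest dependency chain, with work per round linear in the number of nonzeros. Exact evaluation of a sweep is P-complete.

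**Key Words.** Linear inequalities, relaxation method, successive projections, parallel implementation, lower bounds.

## 1. Introduction

Let $C_1,\ldots,C_m\subset\mathbb R^n$ be closed convex sets with a common point, and let $P_i$ be the orthogonal projection onto $C_i$. We study the problem of computing, from a given $x_0$, the last point of the *sweep*

$$x_i=x_{i-1}-\lambda(x_{i-1}-P_ix_{i-1}),\qquad i=1,\ldots,m. \tag{1}$$

If the sets are the half-spaces of a system $Ax\le b$, this is the relaxation method (Refs. 1 and 2), a basic tool in image reconstruction. Sets may be repeated, so (1) covers any number of cycles in any order fixed in advance.

The usual way to exploit a parallel computer is to replace (1) by a different iteration. Cimmino-type, block-iterative, and averaging methods do this (Refs. 3 and 4), as do the surrogate constraint methods of Yang and Murty (Ref. 5). In Section 6 of their paper, Yang and Murty give the reason: every projection changes the point needed by the next one, so the sweep itself cannot be run in parallel. For equations this obstacle can be avoided by multiplying matrices, since every step is affine (Ref. 6). For inequalities, one does not even know in advance which steps move the point.

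In this paper, we show that the sweep itself can be run in parallel once a small error is allowed. No regularity of the sets and no condition number is involved. Errors are measured relative to the distance from $x_0$ to the intersection, and $\epsilon\le1/4$.

Our main result, Theorems 3.1 and 5.1 together, concerns methods that access the sets only through projections, in unrestricted dimension. For $1\le\lambda\le2$, the number of rounds of simultaneous projections that is necessary and sufficient for accuracy $\epsilon$ is, up to absolute constants,

$$\min\left\{m,\ \sqrt{\frac{m\log(1/\epsilon)}{2-\lambda}}\right\}. \tag{2}$$

Thus projections admit a quadratic speedup, whereas reflections ($\lambda=2$) admit only a constant one. Section 3 also treats sparse inequalities. Section 4 gives a randomized method that needs far fewer processors. Section 6 discusses earlier methods and the sources of the techniques.

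## 2. Notation and Assumptions

- $K=\bigcap_iC_i$, assumed nonempty; $D=d(x_0,K)$, the Euclidean distance;
- $N_i(p)$ = normal cone of $C_i$ at $p$, empty if $p\notin C_i$;
- $0<\lambda\le2$ and $\mu=2-\lambda$, so that $\lambda\mu\le1$;
- $0<\epsilon\le1/4$ and $\ell=\ln(1/\epsilon)>1$;
- $p_i=P_ix_{i-1}$ and $y_i=x_{i-1}-p_i$, so that $y_i\in N_i(p_i)$;
- $T_i$ = a set of coordinates that determines membership in $C_i$.

One may always take $T_i=\{1,\ldots,n\}$. We assume that every coordinate lies in some $T_i$. We regard $P_i$ also as a map on $\mathbb R^{T_i}$, and extend vectors of $\mathbb R^{T_i}$ by zeros when needed.

In one *round*, a method submits a list of pairs $(i,u)$ and receives all the points $P_iu$. Arithmetic is exact. *Work* is the number of arithmetic operations, and *depth* is parallel time. A scalar first-order linear recurrence of length $m$ takes $O(m)$ work and $O(\log m)$ depth. So does a tridiagonal system with positive definite symmetric part, by cyclic reduction (Refs. 6 and 7).

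**Lemma 2.1.**

(i) The map $I-\lambda(I-P_i)$ is nonexpansive for $0<\lambda\le2$.

(ii) For $\gamma>0$, we have $y\in N_i(p)$ if and only if $P_i(p+\gamma y)=p$.

(iii) $\|x_i-x_0\|\le2D$ for all $i$, and $\lambda\mu\sum_i\|y_i\|^2\le D^2$.

**Proof.** Parts (i) and (ii) are standard (Ref. 8). For $z\in K$, we have $\langle y_i,x_{i-1}-z\rangle\ge\|y_i\|^2$. Hence $\|x_i-z\|^2\le\|x_{i-1}-z\|^2-\lambda\mu\|y_i\|^2$. Taking $z$ nearest to $x_0$ gives (iii). □

## 3. Basic Parallel Sweep Method

Let $\lambda<2$. By Lemma 2.1(ii), $p_i$ is the projection of every point $p_i+\gamma y_i$ with $\gamma>0$. The sweep uses $\gamma=1$. Our method looks for all these points at once, with $\gamma$ of order $\sqrt m$. Put

$$\gamma=\max\{2,\sqrt{\lambda\mu m/\ell}\},\qquad R=\lceil10\gamma\ell/\mu\rceil,$$

and start with $v_i^1=x_0|_{T_i}$ for all $i$.

**Step $k$.** With $x_0^k=x_0$, solve the linear recurrence

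$$y_i^k=\frac{x_{i-1}^k|_{T_i}-v_i^k}{1+\gamma},\qquad x_i^k=x_{i-1}^k-\lambda y_i^k,\qquad u_i^k=x_{i-1}^k|_{T_i}+(\gamma-1)y_i^k. \tag{3}$$

Then compute, simultaneously for all $i$,

$$v_i^{k+1}=2P_iu_i^k-u_i^k. \tag{4}$$

After $2R$ steps, the estimate of $x_i$ is $\hat x_i=R^{-1}\sum_{k=R+1}^{2R}x_i^k$.

The recurrence (3) uses no projections and separates by coordinates. A step therefore consists of one round of $m$ projections, together with $O(\sum_i|T_i|)$ work at depth $O(\log m)$.

**Convergence Results.** Put

$$c=\frac{\lambda}{2\gamma},\qquad\alpha=\frac{\lambda\mu}{\gamma^2}\le\frac14,\qquad\delta=\frac{\mu}{2\gamma}\le\frac12.$$

**Lemma 3.1.** For real $x,v$, let $y=(x-v)/(1+\gamma)$, $x'=x-\lambda y$, and $u=x+(\gamma-1)y$. Then

$$(1-\alpha)x'^2+c(1+\delta)u^2\le x^2+cv^2.$$

**Proof.** With $p=x-y$, we have $u=p+\gamma y$ and $v=p-\gamma y$. Thus $c(u^2-v^2)=2\lambda py$, while $x^2-x'^2=2\lambda py+\lambda\mu y^2$. Consequently,

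$$x^2+cv^2-x'^2-cu^2=\alpha\gamma^2y^2.$$

Next, $u=x'+(\gamma-1+\lambda)y$ and $0<\gamma-1+\lambda\le3\gamma/2$. The Cauchy–Schwarz inequality gives $u^2\le4(x'^2+\gamma^2y^2)$. Since $c\delta=\alpha/4$, we get $c\delta u^2\le\alpha x'^2+\alpha\gamma^2y^2$. Together with the displayed identity, this proves the lemma. □

**Theorem 3.1.** Let $0<\lambda<2$ and $K\ne\varnothing$. Then $\|\hat x_i-x_i\|\le\epsilon D$ for every $i$. The number of rounds is at most

$$2+20\sqrt{\lambda m\ell/\mu}+40\ell/\mu.$$

**Proof.** Define $u_i=p_i+\gamma y_i$ and $v_i=p_i-\gamma y_i$, restricted to $T_i$. The vectors $x_i,y_i,u_i,v_i$ of the true sweep satisfy (3). By Lemma 2.1(ii), they also satisfy (4).

Apply Lemma 3.1 to the differences between computed and true values in each coordinate of $T_i$. The other coordinates do not change at index $i$. Lemma 2.1(i), with parameter 2, gives $\|v_i^{k+1}-v_i\|\le\|u_i^k-u_i\|$. Hence

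$$(1-\alpha)\|x_i^k-x_i\|^2+c(1+\delta)\|v_i^{k+1}-v_i\|^2\le\|x_{i-1}^k-x_{i-1}\|^2+c\|v_i^k-v_i\|^2.$$

Fix $j$, and let $W_k=c\sum_{i\le j}(1-\alpha)^{i-1}\|v_i^k-v_i\|^2$. Multiply the last inequality by $(1-\alpha)^{i-1}$ and sum over $i\le j$. Since $x_0^k=x_0$,

$$(1-\alpha)^j\|x_j^k-x_j\|^2+(1+\delta)W_{k+1}\le W_k.$$

It follows that

$$(1-\alpha)^j\sum_{k=R+1}^{2R}\|x_j^k-x_j\|^2\le W_{R+1}\le(1+\delta)^{-R}W_1. \tag{5}$$

Now $v_i=x_{i-1}|_{T_i}-(1+\gamma)y_i$ and $\lambda m/\gamma\le\gamma\ell/\mu$. By Lemma 2.1(iii),

$$W_1\le\frac\lambda\gamma\left(4m+\frac{9\gamma^2}{4\lambda\mu}\right)D^2\le\frac{7\gamma\ell}{\mu}D^2\le RD^2.$$

From $\alpha\le1/4$ and $\alpha m\le\ell$, we get $(1-\alpha)^{-j}\le e^{4\ell/3}$. From $\ln(1+\delta)\ge4\delta/5$, we get $(1+\delta)^{-R}\le e^{-4\ell}$. Convexity and (5) now yield

$$\|\hat x_j-x_j\|^2\le e^{-8\ell/3}D^2\le\epsilon^2D^2.$$

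The bound on the number of rounds follows from the definition of $R$. □

This gives the upper bound in (2). Indeed, let $1\le\lambda<2$. If $\gamma>2$, then $R=O(\sqrt{m\ell/\mu})$. If $\gamma=2$, then $m\le2\sqrt{m\ell/\mu}$. The ordinary sweep, with its $m$ rounds, is available in all cases, including $\lambda=2$.

For a system $Ax\le b$, let $\operatorname{nnz}(A)$ be the number of nonzeros. A *dependency chain* is a sequence of rows $i_1<i_2<\cdots$ in which consecutive rows share a variable.

**Corollary 3.1.** Fix $\lambda\in(0,2)$. Suppose that $Ax\le b$ is feasible, that $A$ has no zero row or column, and that $\Lambda$ is a known bound on the length of dependency chains. Then the last point of a relaxation sweep can be computed within $\epsilon D$ in $O(\sqrt{\Lambda\ell}+\ell)$ steps. Each step takes $O(\operatorname{nnz}(A))$ work and $O(\log(mn))$ depth.

**Proof.** Define the level of a row as the length of the longest dependency chain ending there. Rows of equal level have disjoint supports. Sorting the rows by level only interchanges rows with disjoint supports, whose updates commute. Thus the sweep has the same last point as a sweep over $\Lambda$ sets, each the intersection of the half-spaces of one level.

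Apply Theorem 3.1 to these sets, taking for each the union of the supports of its rows. The sizes of these unions sum to $\operatorname{nnz}(A)$, and the projections separate by rows. □

The levels need not be computed. Each coordinate meets its rows in their original order, so one can run (3)–(4) on the original rows, with $\Lambda$ in place of $m$ in the definition of $\gamma$.

## 4. Randomized Parallel Sweep Method

Suppose that only $p$ projections can be made per round. Applying Section 3 to consecutive groups of $p$ sets gives a speedup of about $p^{1/2}$. We now raise this to $p^{2/3}$, with $p=h^3$. In this section, $\lambda\in(0,2)$ is fixed, and constants depend only on $\lambda$.

**Theorem 4.1.** Let $K\neq\varnothing$, and let $h\ge2$ be an integer with $h^4\le m$. There is a randomized method whose output satisfies $\mathbb E\|\hat x-x_m\|\le\epsilon D$ and whose expected number of rounds is

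$$O\big(mh^{-2}\log h\,\log(m/\epsilon)\big).$$

Each round has at most $h^3$ projections, and $O(h^3n)$ further work at depth $O(\log h)$.

In particular, a sweep over $m$ feasible dense inequalities can be approximated in expected depth $m^{1/2}$ and expected work $m^{5/4}n$, up to factors polylogarithmic in $mn/\epsilon$.

We first treat exactly $h^4$ sets, translated so that $x_0=0$. Divide them into $J=h^3$ consecutive cells of $h$ sets each. The index $ji$ denotes the $i$th set of cell $j$. For an array $y=(y_{ji})$, write $Y_j=\sum_iy_{ji}$.

Let $\sigma=\lambda/2+\mu/(4h)$, and let $L$ be the strictly lower triangular $h\times h$ matrix of ones. Let

$$G=I+\lambda L-\sigma\mathbf 1\mathbf 1^T$$

act within each cell. Its entries have modulus at most 1, and its symmetric part is $(\mu/2)I-(\mu/4h)\mathbf 1\mathbf 1^T$. Therefore

$$\|G\|\le h,\qquad (G+G^T)/2\succeq(\mu/4)I. \tag{6}$$

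For $Z\in(\mathbb R^n)^J$, put $U_j=\lambda\sum_{t\le j}Z_t$ and $(HZ)_j=U_{j-1}+\sigma Z_j$. The map $H$ is triangular and invertible. Let $B=H^{-1}$.

For the true sweep, set $\xi=-HY$. Direct substitution gives $p_{ji}=\xi_j-(Gy)_{ji}$. Hence the sweep supplies a solution $z^*=(y^*,\xi^*)$ of

$$y_{ji}\in N_{ji}\big(\xi_j-(Gy)_{ji}\big),\qquad B\xi+Y=0. \tag{7}$$

From now on, inner products of arrays give cell $j$ the weight $w_j=2-j/J\in[1,2]$. Norms, adjoints, and gradients on arrays refer to these inner products. The weights are constant within cells, so (6) remains valid. Let $S=(B+B^*)/2$ and $\|\xi\|_S^2=\langle B\xi,\xi\rangle$.

**Lemma 4.1.** The operator $S$ is positive definite, and

$$\|\xi\|^2\le O(h^3)\|\xi\|_S^2,\qquad\max_j\|\xi_j\|^2\le O(h^2)\|\xi\|_S^2.$$

**Proof.** Write $\xi=HZ$. Then

$$\langle\xi_j,Z_j\rangle=\frac{\|U_j\|^2-\|U_{j-1}\|^2}{2\lambda}+\frac{\mu}{4h}\|Z_j\|^2.$$

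Summation by parts with the weights $w_j$ gives

$$\|\xi\|_S^2\ge\frac1{2\lambda h^3}\sum_j\|U_j\|^2+\frac\mu{4h}\sum_j\|Z_j\|^2.$$

This proves positive definiteness and the first bound. For the second, note that

$$\|U_j\|^2=\lambda\sum_{t\le j}\langle Z_t,U_t+U_{t-1}\rangle\le2\lambda\Big(\sum_t\|Z_t\|^2\Big)^{1/2}\Big(\sum_t\|U_t\|^2\Big)^{1/2}\le O(h^2)\|\xi\|_S^2.$$

Since also $\|Z_j\|^2\le O(h)\|\xi\|_S^2$, the bound on $\xi_j$ follows. □

The method has an outer and an inner iteration. Put $\tau=2h$ and $M=\tau S$. For $z=(y,\xi)$, let $|z|^2=\|y\|^2+\|\xi\|_S^2$, with associated inner product $[\cdot,\cdot]$.

**Outer Step.** Given $z=(y,\xi)$, set $o=\tau y-Gy$ and

$$\phi_{ji}(t)=\tfrac14d(t+o_{ji},C_{ji})^2,\qquad F(s)=\sum_j\frac{w_j}{h}\sum_i\phi_{ji}(s_j).$$

Each $\phi_{ji}$ is convex. Its gradient, $\frac12(I-P_{ji})(t+o_{ji})$, is $\frac12$-Lipschitz. Let $\bar\xi$ be the unique solution of the strongly monotone equation

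$$M(\bar\xi-\xi)+B\bar\xi+\nabla F(\bar\xi)=0. \tag{8}$$

Then put

$$\bar y_{ji}=\tau^{-1}(I-P_{ji})(\bar\xi_j+o_{ji}),\qquad z^+=\big(\bar y-\tau^{-1}G(\bar y-y),\ \bar\xi\big). \tag{9}$$

Equation (8) is solved approximately by repeating the next step, starting from $s=v=a=\xi$. The parameter $\theta$, of order $1/h$, is fixed in the proof of Lemma 4.3.

**Inner Step.** Set $q=\theta v+a/h+(1-\theta-1/h)s$. In each cell $j$, choose an index $i$ uniformly and independently, and put

$$g_j=(\nabla F(a))_j+\nabla\phi_{ji}(q_j)-\nabla\phi_{ji}(a_j).$$

Find $v^+$ from the linear equation

$$\theta^{-1}M(v^+-v)+M(v^+-\xi)+Bv^++g=0. \tag{10}$$

Set $s^+=q+\theta(v^+-v)$. Independently, set $a^+=s$ with probability $1/h$, and $a^+=a$ otherwise.

**Convergence Results.**

**Lemma 4.2.** An exact outer step satisfies $|z^+-z^*|\le(1-\mu/(16h))|z-z^*|$.

**Proof.** Let $\bar z=(\bar y,\bar\xi)$ and $\bar p_{ji}=P_{ji}(\bar\xi_j+o_{ji})$. Then $\bar y_{ji}\in N_{ji}(\bar p_{ji})$ and $\nabla F(\bar\xi)=\bar Y$. Equations (8) and (9) give

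$$\tau(y-y^+)_{ji}=\bar p_{ji}-\bar\xi_j+(G\bar y)_{ji},\qquad\tau S(\xi-\xi^+)=B\bar\xi+\bar Y.$$

By (7), the corresponding right-hand sides vanish at $z^*$. Subtract them and pair with $\bar z-z^*$. The two terms coupling $\bar\xi-\xi^*$ with $\bar Y-Y^*$ cancel. Monotonicity of the normal cones and (6) then give

$$\tau[z-z^+,\bar z-z^*]\ge(\mu/4)|\bar z-z^*|^2.$$

Also, $|z^+-\bar z|\le|z-\bar z|/2$ by (6). Therefore

$$\begin{aligned}|z-z^*|^2-|z^+-z^*|^2&=2[z-z^+,\bar z-z^*]+|z-\bar z|^2-|z^+-\bar z|^2\\&\ge\frac\mu{4h}|\bar z-z^*|^2+\frac34|z-\bar z|^2.\end{aligned} \tag{11}$$

The last expression is at least $(\mu/(8h))|z-z^*|^2$. □

**Lemma 4.3.** For a suitable $\theta$ of order $1/h$, the vector $v$ after $k$ inner steps satisfies

$$\mathbb E\|v-\bar\xi\|_S^2\le O(h^2)(1-\theta/4)^k|z-z^*|^2.$$

**Proof.** Write $\Delta(s,q)=F(s)-F(q)-\langle\nabla F(q),s-q\rangle$. Let $\eta=g-\nabla F(q)$, and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_M$. We claim that, for some constant $c_1\ge1$,

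$$\Delta(s,q)\le\tfrac12c_1h^2\|s-q\|_M^2,\qquad\mathbb E\|\eta\|_*^2\le c_1h\,\Delta(a,q). \tag{12}$$

The first inequality follows from $\Delta(s,q)\le\|s-q\|^2/4$ and the first bound of Lemma 4.1.

For the second, the other bound of Lemma 4.1 shows that an array supported on a single cell $j$, with value $\eta_j$, has squared dual norm $O(h)\|\eta_j\|^2$. The cell components of $\eta$ are independent with mean zero, and $\|\cdot\|_*$ is a Hilbert norm. Hence $\mathbb E\|\eta\|_*^2\le O(h)\sum_j\mathbb E\|\eta_j\|^2$. Bound each variance by the second moment, and use the standard inequality for convex functions with $\frac12$-Lipschitz gradient,

$$\|\nabla\phi(a_j)-\nabla\phi(q_j)\|^2\le\phi(a_j)-\phi(q_j)-\langle\nabla\phi(q_j),a_j-q_j\rangle.$$

This proves (12).

Take $\theta=1/(2c_1h)$, and put $\Phi(s)=\Delta(s,\bar\xi)\ge0$. By (12),

$$\Phi(s^+)\le\Phi(q)+\theta\langle\nabla\Phi(q),v^+-v\rangle+\tfrac14\|v^+-v\|_M^2.$$

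Subtracting (8) from (10) and pairing with $\theta(v^+-\bar\xi)$ gives

$$\theta\langle\nabla\Phi(q)+\eta,v^+-\bar\xi\rangle\le\tfrac12\|v-\bar\xi\|_M^2-(\tfrac12+\theta)\|v^+-\bar\xi\|_M^2-\tfrac12\|v^+-v\|_M^2.$$

Moreover, $-\theta\langle\eta,v^+-v\rangle\le\theta^2\|\eta\|_*^2+\frac14\|v^+-v\|_M^2$ and $\mathbb E\langle\eta,v-\bar\xi\rangle=0$. Combining these facts, conditionally on the current state, we get

$$\mathbb E\big[\Phi(s^+)+(\tfrac12+\theta)\|v^+-\bar\xi\|_M^2\big]\le\Phi(q)+\theta\langle\nabla\Phi(q),\bar\xi-v\rangle+\theta^2\mathbb E\|\eta\|_*^2+\tfrac12\|v-\bar\xi\|_M^2.$$

By the definition of $q$,

$$\theta(\bar\xi-v)=\theta(\bar\xi-q)+(a-q)/h+(1-\theta-1/h)(s-q).$$

Convexity and $\Phi(\bar\xi)=0$ therefore give

$$\Phi(q)+\theta\langle\nabla\Phi(q),\bar\xi-v\rangle\le\frac{\Phi(a)-\Delta(a,q)}h+(1-\theta-1/h)\Phi(s).$$

By (12), the term $-\Delta(a,q)/h$ absorbs $\theta^2\mathbb E\|\eta\|_*^2$.

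Let $\beta=1+\theta h/2\le5/4$ and

$$\Psi=\Phi(s)+\beta\Phi(a)+(\tfrac12+\theta)\|v-\bar\xi\|_M^2.$$

Including the update of $a$, we obtain

$$\mathbb E\Psi^+\le(1-\theta/2)\Phi(s)+(\beta-\theta/2)\Phi(a)+\tfrac12\|v-\bar\xi\|_M^2\le(1-\theta/4)\Psi.$$

Initially $\Psi\le O(h^2)\|\xi-\bar\xi\|_M^2$. By (11), $\|\xi-\bar\xi\|_S^2\le\frac43|z-z^*|^2$. The lemma follows. □

**Proof of Theorem 4.1.** By Lemma 4.1 and (6), formula (9) is an $O(h)$-Lipschitz function of $\bar\xi$, from $\|\cdot\|_S$ to $|\cdot|$. Replace $\bar\xi$ there by the vector $v$ obtained after $O(h\log h)$ inner steps. For a large enough constant, Lemmas 4.2 and 4.3 give

$$\mathbb E|z^+-z^*|\le(1-\mu/(32h))|z-z^*|.$$

Start from $z=0$. Lemma 2.1(iii) and $\|\xi^*\|_S^2=\langle HY^*,Y^*\rangle$ show that $|z^*|\le h^{O(1)}D$. After $O(h\log(h/\epsilon'))$ outer steps, the point $-\lambda\sum_{j,i}y_{ji}$ is thus within expected distance $\epsilon'D$ of the end of the sweep.

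An inner step needs $h^3$ new projections, because the gradients at $a$ are stored. Renewing these gradients takes $h$ rounds and occurs with probability $1/h$. Forming $o$ and evaluating (9) take $O(h)$ rounds per outer step, since $G$ is applied by prefix sums.

To solve (10), represent $v$ and $\xi$ by their cumulative variables $U$. Then $v=EU$ and $Bv=E'U$, where $E,E'$ are bidiagonal and $E$ is invertible. The matrix $E^*BE=E^*E'$ is tridiagonal, and $E^*SE$ is its symmetric part. Multiplication by $E^*$ therefore turns (10) into a tridiagonal system with positive definite symmetric part, one for each coordinate. This takes $O(h^3n)$ work and $O(\log h)$ depth. In total, $h^4$ sets take $O(h^2\log h\log(h/\epsilon'))$ expected rounds.

For general $m$, process consecutive groups of $h^4$ sets, padding the last group with copies of $\mathbb R^n$. Use $\epsilon'=\epsilon/(2m)$. The true iterates stay within $D$ of $K$. By nonexpansiveness, the expected errors after successive groups satisfy $e_t\le e_{t-1}+\epsilon'(D+e_{t-1})$. The final expected error is at most $((1+\epsilon')^m-1)D\le\epsilon D$. □

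## 5. Lower Bounds

We now allow randomization and unlimited computation between rounds. The sets can be examined only through projections.

**Theorem 5.1.** Let $1\le\lambda\le2$, and put

$$\nu=\max\{4,\lceil\sqrt{10\mu m/\ell}\,\rceil\},\qquad r=\lfloor m/\nu\rfloor.$$

Suppose that $r\ge1$, and let $Q\ge1$ be any integer. There are a point $x_0$ and a distribution of linear subspaces $C_1,\ldots,C_m$, in dimension $O(m^3Q)$, with the following property. Every method that makes at most $Q$ projections in fewer than $r$ rounds achieves $\|\hat x-x_m\|\le\epsilon D$ with probability at most $1/8$.

**Proof.** (i) *Construction.* Let $d=1000r^2Q$, and write $x=(x^{(0)},\ldots,x^{(r)})\in(\mathbb R^d)^{r+1}$. Take $x_0=(f_0,0,\ldots,0)$, where $f_0$ is a fixed unit vector. Let $U_1,\ldots,U_r$ be independent Haar-distributed orthogonal matrices, and put $f_j=U_jf_{j-1}$. Define

$$C(j,\varphi)=\{x:\cos\varphi\;x^{(j)}=\sin\varphi\;U_jx^{(j-1)}\}.$$

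Consider the plane with orthonormal basis $f_{j-1}$, placed in block $j-1$, and $f_j$, placed in block $j$. On this plane, projection onto $C(j,\varphi)$ is projection onto the line at angle $\varphi$.

If a line is an angle $\varphi_0<\pi/2$ ahead of a vector, the relaxed projection turns that vector through

$$\varphi_0+\arctan((\lambda-1)\tan\varphi_0)$$

and multiplies its squared length by $1-\lambda\mu\sin^2\varphi_0$. Let $\psi=\pi/(2\nu)$. By continuity, some $\varphi_0\in(0,\psi]$ makes the turn equal to $\psi$.

For $j=1,\ldots,r$ in order, use the sets $C(j,t\psi+\varphi_0)$, $t=0,\ldots,\nu-1$. Let any remaining sets be the whole space. The $j$th group turns the current point from block $j-1$ into block $j$. Each step multiplies its length by at least $(1-2\mu\psi^2)^{1/2}\ge e^{-5\mu/\nu^2}$. Hence

$$x_m=(0,\ldots,0,\rho f_r),\qquad\rho\ge e^{-5\mu m/\nu^2}\ge\sqrt\epsilon\ge2\epsilon.$$

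Since $0\in K$, we have $D\le1$. If the method succeeds, the projection of $f_r$ onto the line spanned by $\hat x^{(r)}$ therefore has length at least $\sqrt3/2$.

(ii) *Information available to the method.* Fix its random choices. The projection of $x$ onto $C(j,\varphi)$ is determined by $x$, $U_jx^{(j-1)}$, and $U_j^Tx^{(j)}$. We give these products to the method. In each round, we reveal all products with the $U_j$ first, and all products with the $U_j^T$ second.

Let $V_j$ be the span of the vectors submitted to $U_j$ and those returned by $U_j^T$. Put $W_j=U_jV_j$. Both spaces have dimension at most $2Q$. Given the history, the matrices $U_j$ are independent, and each is uniform among the orthogonal maps with the known restriction to $V_j$. This follows by induction from invariance of Haar measure, since each answer only fixes one more image or preimage.

Write $\Pi_V$ for projection onto a subspace $V$, and at each stage put

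$$a_j=\mathbb E\|\Pi_{V_j}f_{j-1}\|=\mathbb E\|\Pi_{W_j}f_j\|.$$

Condition on the history and on $U_1,\ldots,U_{j-1}$. Then $f_j-U_j\Pi_{V_j}f_{j-1}$ has length at most 1 and a uniformly random direction in $W_j^\perp$. So every subspace $V$ of dimension at most $2Q$ that is determined by the history satisfies

$$\mathbb E\|\Pi_Vf_j\|\le a_j+\eta,\qquad\eta=\sqrt{2Q/(d-2Q)}. \tag{13}$$

(iii) *Progress per round.* Initially all $a_j$ vanish. In the first half of a round, the new $V_j$ is determined before the answers arrive. By (13), for $j\ge2$, the new $a_j$ is at most the old $a_{j-1}$ plus $\eta$. In the second half, the new $W_j$ is determined before the answers arrive, so $a_j$ grows by at most $\eta$.

After $k$ rounds, we thus have $a_j\le2k\eta$ for all $j>k$. Since fewer than $r$ rounds are used, (13) bounds the expected length of the projection of $f_r$ onto the output line by $2r\eta<1/10$. By part (i) and Markov's inequality, the success probability is below $1/8$. □

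We have $m/\nu\ge\frac18\min\{m,\sqrt{m\ell/\mu}\}$, and at least one round is always necessary. This proves the lower bound in (2).

The sets in Theorem 5.1 are blocks of linear constraints. The theorem does not apply to individual half-spaces given explicitly. For those, an elementary reduction shows why an error is allowed.

**Theorem 5.2.** Fix a rational $\lambda\in(0,2]$. For feasible rational systems $Ax\le b$ and $x_0=0$, deciding whether a specified coordinate is nonzero after one relaxation sweep is P-complete.

**Proof.** The sweep can be carried out in polynomial time in rational arithmetic. For hardness, we use the P-complete problem of evaluating a circuit of NOR gates $1,\ldots,m$, listed in topological order (Ref. 9). A gate with no inputs has value 1. We may assume that no gate is isolated.

Introduce one variable for each wire, including an output wire. Let $k\ge2$ bound the number of wires at a gate, and let $\omega$ be the largest power of 2 not exceeding $\lambda/k$. Row $g$ requires the sum of the variables at gate $g$ to be at most $-\omega^g$. Setting all variables to $-1$ satisfies the system.

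We claim that row $g$ is violated when reached if and only if gate $g$ has value 1, and that the violation is then $\omega^g$. At that moment its outgoing wires are zero. By induction, a wire coming from $g'<g$ is zero if $g'$ has value 0. Otherwise it is at most $-\lambda\omega^{g'}/k\le-\omega^g$. This proves the claim.

The output wire is therefore nonzero exactly when the circuit outputs 1. The construction uses logarithmic space. □

## 6. Comparisons with Earlier Methods

The parallel methods of Refs. 3–5 seek a feasible point by their own sequences of iterates. The present methods reproduce the output of the sequential method, even when it is far from feasible. Table 1 summarizes their costs.

**Table 1.** Cost of a sweep for fixed $\lambda<2$, omitting logarithmic factors. Entries for Theorem 4.1 are expectations.

| Method | Rounds | Total projections |
|---|---|---|
| Ordinary sweep | $m$ | $m$ |
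| Theorem 3.1 | $m^{1/2}$ | $m^{3/2}$ |
| Theorem 4.1, $p\le m^{3/4}$ per round | $mp^{-2/3}$ | $mp^{1/3}$ |
| Theorem 4.1, $p=m^{3/4}$ | $m^{1/2}$ | $m^{5/4}$ |

Level scheduling (Ref. 10) preserves the iterates of a sparse sweep, but takes as many rounds as the longest dependency chain. Corollary 3.1 replaces that length by its square root, up to the accuracy factor.

Parareal and Picard iterations (Refs. 11 and 12) also compute a trajectory in parallel. Their efficiency relies on an accurate coarse model or on small steps. Neither is assumed here.

The ingredients of our proofs have earlier sources.

- Steps (3)–(4) are Peaceman–Rachford splitting (Ref. 13), applied to the whole trajectory. The closest result that we know is the square-root dependence on the condition number when one operator is strongly monotone and cocoercive (Ref. 14). The point here is that every sweep with $\lambda<2$, after weighting in time, has such a structure, regardless of the sets. The variables $u,v$ are the wave variables of circuit theory (Ref. 15).
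- The outer step in Section 4 is Tseng's splitting (Ref. 16). The inner step and its potential adapt the Katyusha method in its loopless form (Refs. 17 and 18). Acceleration of the gradient part of a monotone problem appears in Ref. 19. The cell decomposition and Lemma 4.1 make these methods effective for a sweep.
- Turning a vector by many projections with little loss of length is a classical device; see Ref. 20. Arguments that reveal one hidden direction per round go back to Ref. 21.

Two questions are not settled here. We do not know whether the exponent $2/3$ in Theorem 4.1 can be raised to 1. We also do not know whether explicit half-spaces permit depth polynomially below $\sqrt m$. No computational experiments have been made.

## 7. Extensions to Inconsistent Systems

The proof of Theorem 3.1 uses $K\ne\varnothing$ only through Lemma 2.1(iii). For arbitrary nonempty closed convex sets, put $D_0=\sum_id(x_0,C_i)$. Nonexpansiveness gives

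$$\|x_i-x_0\|\le\lambda\sum_{j\le i}d(x_0,C_j),$$

and hence $\|y_i\|\le2D_0$. Both estimates of Lemma 2.1(iii) then hold with $D=2\sqrt m\,D_0$. Theorem 3.1 remains true with this value of $D$.

Known displacements can also be included. Suppose that $x_i=P_i(x_{i-1}+d_i)$, with the $d_i$ given. Subtracting $d_1+\cdots+d_i$ from both $x_i$ and $C_i$ produces a sweep of the form (1). One cycle of Dykstra's method (Ref. 22) has this form, with the $d_i$ supplied by the preceding cycle. It can therefore be approximated in $O(\sqrt{m\ell}+\ell)$ rounds, with error at most $2\epsilon\sqrt m\,D_0$, where $D_0$ refers to the translated sets.
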